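# A Second-Moment Proof for Learning Single-Index Models in Gaussian Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Dudeja and Hsu (2018) analyze a two-step procedure that recovers the index vector of a $p$-dimensional Gaussian single-index model with an unknown smooth link. We give a short proof of their main theorem, with its printed constants. One variance identity and Markov's inequality replace the truncation, covering and exponential concentration arguments. The proof also gives Euclidean error $\epsilon$ from $O(p^{2R^2/\mu}+p/\epsilon^2)$ samples, with no logarithmic factors, where $R$ and $\mu$ measure the smoothness and signal strength of the link. One correction is necessary: the gradient in the procedure must be that of the homogeneous extension of the objective. This gradient has the mean used in the original proof, whereas the theorem is false for the gradient formula printed there. The same method proves the companion theorem on multi-index models without the Carbery–Wright inequality.

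**Keywords:** Single-index models, multi-index models, Hermite polynomials, power iteration.

## 1. Introduction

The data are $n$ independent copies $(x_i,y_i)$ of a pair satisfying

$$x\sim\mathcal N(0,I_p),\qquad y=f(x)+\xi,\qquad f(x)=g(U^{T}x). \tag{1}$$

The noise $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$, the matrix $U\in\mathbb R^{p\times k}$ has orthonormal columns, and the link $g:\mathbb R^k\to\mathbb R$ is unknown. We want to estimate the column space $\mathcal U^\star$ of $U$. In the single-index case $k=1$, the only column is denoted by $u^\star$.

For $k=1$, Dudeja and Hsu (2018), henceforth DH, take two normalized gradient steps from a random start for each low Hermite degree. They then choose a degree on held-out data. Their main theorem (Theorem 14) bounds the error of the result.

Most of their proof is a tail bound for a heavy-tailed gradient. It requires pointwise estimates for Hermite polynomials, a truncation and its bias, subgaussian and subexponential bounds, and a net of the sphere (their Lemmas 34, 39–42, 45–47 and Theorem 48). We show that this tail bound is unnecessary. Our contributions are the following:

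1. We bound the mean squared error of one step by a quantity computed directly from orthonormality (Lemma 4). Two applications of Markov's inequality then analyze the two steps (Theorem 6).

2. We deduce the main theorem of DH with its sample size, error bound and failure probability (Theorem 7). Its error depends only logarithmically on the confidence, which seems to call for exponential tails. However, $1-|\langle\hat u,u^\star\rangle|$ is *quadratic* in the angle, and this pays for the loss in Markov's inequality. Only the boundary case in which the estimator is linear needs a short separate argument.

3. We identify a missing term in the gradient formula of DH and show that the theorem fails without it (Proposition 3). All our positive results use the corrected formula.

4. We prove their guarantee under multi-index misspecification by the same method (Theorem 9).

No result of DH is used in the proofs.

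### 1.1. Related Work

**The Two-Step Procedure:** The algorithm is due to DH. So is the plan of the analysis: find a large Hermite coefficient, leave the equator in one step, refine in a second, and validate. Lemma 5 is a variant of their Lemma 13. Bruna and Hsu (2025) survey the procedure and later developments. We know of no other proof of the theorem itself.

**Hermite Tensors:** The corrected update is tensor power iteration (Montanari and Richard, 2014) on the empirical Hermite tensor. Formula (4) below appears in Damian et al. (2024, Lemma F.3), and Wang et al. (2024) also use the homogeneous objective.

**Second-Moment Arguments:** Bruna and Hsu (2025, Section 3.1) explain the linear estimator by a variance calculation. Wang et al. (2024) run minibatch Hermite gradient steps, with batches of size proportional to $1/\delta$, from a spectral warm start. We aim for the same overlap as their warm start, $1-O(1/l)$ at degree $l$. Wang (2026) applies Chebyshev's inequality to a moment contracted against a warm start supplied by a spiked covariance. Our point is that second moments also suffice from a random start, and that they recover the dependence on $\delta$ stated by DH.

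**Better Exponents:** Other algorithms achieve smaller powers of $p$ (Ben Arous et al., 2021; Damian et al., 2023, 2024; Wang et al., 2024). Their analyses require martingale arguments or matrix concentration. We do not improve on those exponents.

### 1.2. Assumptions

The assumptions are those of DH. Let $z\sim\mathcal N(0,I_k)$.

**Assumption 1 (Normalization)** $\mathbb E[g(z)^2]=1$.

**Assumption 2 (Boundedness)** $\|g\|_\infty<\infty$.

**Assumption 3 (Smoothness)** The link has two derivatives, with $\mathbb E[(\partial_i\partial_jg(z))^2]\le R^2$ for all $i,j$.

**Assumption 4 (Signal Strength)** $\mathbb E[(\partial_ig(z))^2]\ge\mu>0$ for all $i$.

We take $p\ge2$ and $n\ge3$. The other cases are trivial or excluded by the sample size conditions.

### 1.3. Notation

**Notation for Parameters:** Fix $\delta\in(0,1)$ and put

$$L=\frac{2R^2}{\mu},\qquad M^2=\|f\|_\infty^2+\sigma^2,\qquad \kappa=\frac{L^2M^2}{\mu},\qquad P=\max\{p,\ln(1/\delta)\}.$$

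The single-index algorithm runs over the degrees $1,\dots,L$. For that algorithm we follow DH in treating $L$ as a positive integer, which can be arranged by enlarging $R$.

**Notation for Hermite Polynomials:** Let $H_l$ be the orthonormal Hermite basis for $\mathcal N(0,1)$. We use the standard identities $H_l'=\sqrt l\,H_{l-1}$, $\ H_l''(t)-tH_l'(t)+lH_l(t)=0$, and

$$e^{rt-r^2/2}=\sum_{l\ge0}\frac{r^l}{\sqrt{l!}}H_l(t)\qquad\text{in Gaussian }L^2. \tag{2}$$

For $k=1$ write $g=\sum_l a_lH_l$. Gaussian integration by parts and Parseval's identity give (see Bogachev, 1998, Chapter 1)

$$\mathbb E[g'(z)^2]=\sum_l l\,a_l^2,\qquad \mathbb E[g''(z)^2]=\sum_l l(l-1)a_l^2. \tag{3}$$

**Notation for Angles:** The norm $\|\cdot\|$ is Euclidean. For a unit vector $u$, let $c(u)=|\langle u,u^\star\rangle|$ and $s(u)=\sqrt{1-c(u)^2}$. Note that $1-c(u)\le s(u)^2$. Normalizing the zero vector returns an arbitrary fixed unit vector.

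**Outline:** Section 2 defines the objective. Sections 3 and 4 treat single-index and multi-index models, and Section 5 concludes. The complete proof of the main theorem consists of Appendices A.1 and B.

## 2. The Objective and Its Gradient

For $u\in\mathbb R^p$ and a sample $S$, define

$$h_l(u,x)=\|u\|^lH_l\!\left(\frac{\langle u,x\rangle}{\|u\|}\right),\qquad \hat F_l(u;S)=\frac1{|S|}\sum_{i\in S}y_ih_l(u,x_i),\qquad F_l(u)=\mathbb E[y\,h_l(u,x)].$$

On the unit sphere, $\hat F_l$ is the objective of DH. Since $H_l$ has the parity of $l$, these are homogeneous polynomials of degree $l$ in $u$. In particular, gradients in $u$ commute with expectations. At a unit vector $u$, with $t=\langle u,x\rangle$,

$$\nabla h_l(u,x)=lH_l(t)\,u+H_l'(t)(x-tu)=H_l'(t)\,x-H_l''(t)\,u. \tag{4}$$

**Lemma 1 (First and second moments)**

(a) *If $k=1$, then $F_l(u)=a_l\langle u,u^\star\rangle^l$ for every $u\in\mathbb R^p$.*

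(b) *For any $k$, any $l\ge1$ and any unit vector $u$,*
$$\mathbb E[y^2h_l(u,x)^2]\le M^2,\qquad \mathbb E\|y\nabla h_l(u,x)\|^2\le M^2l^2p.$$

**Remark 2 (The missing term)** In their Appendix B.1, DH compute the sample gradient using $H_l'(t)x$ alone. They take its mean to be $la_l\langle u,u^\star\rangle^{l-1}u^\star$, by differentiating an identity that, for their formula, holds only on the sphere. That vector is the mean of $y\nabla h_l$. By (4) and Lemma 1, for $l\ge2$ their formula instead has mean

$$\mathbb E[yH_l'(t)x]=la_l\langle u,u^\star\rangle^{l-1}u^\star+\sqrt{l(l-1)}\,a_{l-2}\langle u,u^\star\rangle^{l-2}u.$$

The term $-H_l''(t)u$ removes this bias without changing the order of the running time. The next result shows that it cannot be omitted from the procedure, which is Algorithm 1 below.

**Proposition 3** *Let $p\ge3$, $\sigma=0$ and $g(z)=b(2+\cos z)$, with $b>0$ chosen to satisfy Assumption 1. The assumptions hold with $L=3$. If Algorithm 1 uses $H_l'(t)x$ in place of (4), then for fixed $p,m$ and any sequence $e_n\to0$,*
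$$\mathbb P[c(\hat u)\ge1-e_n]\to0.$$

## 3. Finite-Sample Analysis for Single-Index Models

The following procedure combines Algorithms 1 and 2 of DH.

> **Algorithm 1** Two gradient steps per degree
>
> 1. Reserve $m$ samples as $S_{\rm test}$. From the rest, form disjoint batches $S_1,S_2$ of size $N=\lfloor(n-m)/2\rfloor$.
> 2. For each $l=1,\dots,L$, draw $u_0$ uniformly from the unit sphere, compute
> $$u_j=\frac{\nabla\hat F_l(u_{j-1};S_j)}{\|\nabla\hat F_l(u_{j-1};S_j)\|}\qquad(j=1,2),$$
> and set $\hat u_l=u_2$ and $T_l=\hat F_l(\hat u_l;S_{\rm test})$.
> 3. Return the candidate $\hat u=\hat u_l$ with the largest $|T_l|$.

In our notation, the test size of DH is $m=\lceil64\cdot4^L\kappa/\delta\rceil$. When $L=1$ there is nothing to select, and that value can exceed $n$. In this case we take $m=0$, although any $m\le n/4$ would do.

The analysis rests on two lemmas.

**Lemma 4 (One step)** *Fix a unit vector $u$ and let $S$ consist of $N$ samples. Let $u^+$ be the normalization of $\nabla\hat F_l(u;S)$, and let $\Delta=(\nabla\hat F_l(u;S)-\nabla F_l(u))/l$. Then*
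$$|a_l|\,c(u)^{l-1}s(u^+)\le\|\Delta\|,\qquad \mathbb E\|\Delta\|^2\le\frac{M^2p}{N}.$$

**Lemma 5 (A large coefficient)** *The number $a=\max_{1\le l\le L}|a_l|$ satisfies $a^2\ge\mu/(2L^2)$. Equivalently, $M^2\le2\kappa a^2$.*

For $L\ge2$ we use them in three stages:

1. Markov's inequality, averaged over the random start, gives $s(u_1)^2\le1/(2L)$ at each degree with $|a_l|\ge a/2$.
2. The factor $c(u_1)^{l-1}$ is then bounded below by a constant, so Markov's inequality makes $s(u_2)^2$ of order $p/N$.
3. Chebyshev's inequality shows that the selected degree has $|a_l|\ge a/2$.

**Theorem 6** *The output of Algorithm 1 has the following guarantees.*

(a) *If $L\ge2$, $N\ge16L\kappa p^L/\delta^{2L-2}$ and $m\ge128\kappa/\delta$, then with probability at least $1-4L\delta$,*
$$s(\hat u)^2\le\frac{16\kappa p}{\delta N}.$$

(b) *If $L=1$ and $N\ge2P$, then $s(\hat u)^2\le600\kappa P/N$ with probability at least $1-\delta$.*

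The main theorem follows by substitution.

**Theorem 7 (Theorem 14 of DH, with the gradient (4))** *Run Algorithm 1 with the test size specified above. Suppose that*

$$\frac{n}{\ln^L n}\ge\frac{1024\cdot10^4(\|f\|_\infty+4\sigma)^2R^4}{\mu^3}\cdot\frac{4^L}{\delta^{2L-2}}\,P\,p^{L-1}. \tag{5}$$

*Then, with probability at least $1-2Le^{-p/32}-6L\delta-8L/n$,*

$$|\langle\hat u,u^\star\rangle|\ge1-\frac{3200\cdot4^L(\|f\|_\infty+4\sigma)R^4}{\mu^{5/2}}\sqrt{\frac{P\ln^L n}{n}}. \tag{6}$$

**Remark 8 (Euclidean error)** We have $\min_\pm\|\hat u\pm u^\star\|^2=2(1-c(\hat u))\le2s(\hat u)^2$. With $R,\mu,M,\delta$ fixed, Theorem 6 therefore gives error $\epsilon$ from $O(p^L+p/\epsilon^2)$ samples. This is the rate announced by DH, without logarithms. Inequality (6) alone would give $p/\epsilon^4$ in the second term.

## 4. Finite-Sample Analysis under Misspecification

Now let $k$ be arbitrary. Given an integer $J$, Algorithm 3 of DH draws one uniform unit vector $u_0$ and computes $\nabla\hat F_l(u_0)$ on all $n$ samples for $1\le l\le J$. It returns the normalization $\hat u$ of the longest of these vectors. We again use the gradient (4).

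**Theorem 9** *Let $J\ge kL$ be an integer and let $\epsilon\in(0,1)$. If*

$$n\ge\frac{4J^5M^2}{\mu\epsilon^2}\left(\frac{4kp}{\delta^2}\right)^J, \tag{7}$$

*then $\operatorname{dist}(\hat u,\mathcal U^\star)\le\epsilon$ with probability at least $1-J\delta-e^{-p/8}$.*

This implies Theorem 17 of DH, as we check in Appendix C. Their proof bounds the initial gradient from below using the inequality of Carbery and Wright (2001) and the condition number of the monomial basis. We use the classical device of restricting a polynomial to a line and factoring it. Lovett (2010) gives another elementary approach to Gaussian anticoncentration.

## 5. Conclusion and Future Work

The homogeneous objective has a gradient whose mean lies in the index space and whose variance is bounded by orthonormality. These two facts account for both sample complexity theorems of DH. It would be interesting to find an equally short argument for the smaller powers of $p$ achieved by later algorithms.

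## Appendix A. Proofs for Section 2

### A.1. Moments

**Proof of Lemma 1** (a) Put $\theta=\langle u,u^\star\rangle$. By (2) and a shift of the Gaussian density, for every real $r$,

$$\sum_l\frac{r^l}{\sqrt{l!}}F_l(u)=\mathbb E\big[f(x)e^{r\langle u,x\rangle-r^2\|u\|^2/2}\big]=\mathbb E f(x+ru)=\mathbb E g(z+r\theta)=\sum_l\frac{r^l}{\sqrt{l!}}a_l\theta^l.$$

The last equality is the first two read backwards in dimension one. Now compare coefficients of $r^l$.

(b) We have $\mathbb E[y^2\mid x]\le M^2$ and $\mathbb E H_l(t)^2=1$, which gives the first bound. In (4), the vector $x-tu$ is orthogonal to $u$ and independent of $t$. The second bound therefore follows from

$$\mathbb E\|\nabla h_l(u,x)\|^2=l^2+l(p-1)\le l^2p. \qquad\blacksquare$$

### A.2. Necessity of the correction

**Proof of Proposition 3** Since $\mathbb E[g''^2]/\mathbb E[g'^2]=(1+e^{-2})/(1-e^{-2})<3/2$, we may take $\mu=\mathbb E[g'^2]$ and $R^2=3\mu/2$. It suffices to show that $1/s(\hat u_l)$ is bounded in probability for $l=1,2,3$.

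For $l=2$, each step multiplies the iterate by $N^{-1}\sum_i y_ix_ix_i^T$ and normalizes. This matrix converges in probability to

$$A=\mathbb E[yxx^T]=b\big((2+e^{-1/2})I_p-e^{-1/2}u^\star u^{\star T}\big).$$

The matrix $A$ is invertible and has $u^\star$ as an eigenvector. Hence the limit $A^2u_0/\|A^2u_0\|$ of $\hat u_2$ almost surely differs from $\pm u^\star$.

For $l=1,3$, condition on $u_1$. Put $t_i=\langle u_1,x_i\rangle$ and $G=N^{-1/2}\sum_{i\in S_2}y_iH_l'(t_i)x_i$. The summands are odd in $x_i$, hence centered. So $\mathbb E\|G\|^2$ is bounded uniformly in $N$ and $u_1$.

Take a unit vector $v$ orthogonal to $u_1$ and $u^\star$. Given all the pairs $(y_i,t_i)$, the variable $\langle G,v\rangle$ is centered normal with variance at least $b^2N^{-1}\sum_iH_l'(t_i)^2$. This quantity has a law that does not depend on $u_1$, and it converges to $b^2l$. Thus $1/s(\hat u_l)\le\|G\|/|\langle G,v\rangle|$ is bounded in probability. $\blacksquare$

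## Appendix B. Proofs for Section 3

### B.1. The two lemmas

**Proof of Lemma 4** By Lemma 1(a), the vector

$$\nabla\hat F_l(u;S)/l=a_l\langle u,u^\star\rangle^{l-1}u^\star+\Delta$$

is a multiple of $u^+$. Project onto the orthogonal complement of $u^+$. The left side vanishes and the projection of $u^\star$ has length $s(u^+)$, which gives the first claim. The second follows from Lemma 1(b), since $\Delta$ is an average of $N$ independent centered copies of $y\nabla h_l(u,x)/l$. $\blacksquare$

**Proof of Lemma 5** By (3),

$$\frac{L\mu}{2}=L\mu-R^2\le L\,\mathbb E[g'^2]-\mathbb E[g''^2]=\sum_{l\ge1}l(L+1-l)a_l^2\le L^3a^2.$$

The last step holds because the terms with $l>L$ are nonpositive and each other term is at most $L^2a^2$. $\blacksquare$

### B.2. Analysis of Algorithm 1

**Proof of Theorem 6(a)** We may assume $\delta\le1/4$. Put $\eta=8\kappa p/N$, so that the condition on $N$ reads

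$$2L\eta\le(\delta^2/p)^{L-1}. \tag{8}$$

Call a degree $l$ *good* if $|a_l|\ge a/2$. Fix a good degree and write $c_j=c(u_j)$ and $s_j=s(u_j)$. The batch $S_j$ is independent of $u_{j-1}$, so Lemmas 4 and 5 give

$$c_{j-1}^{2L-2}\;\mathbb E[s_j^2\mid u_{j-1}]\le\eta. \tag{9}$$

*The start.* We claim that $\mathbb P[c_0\le r/\sqrt p]\le r$ for all $r>0$. Write $u_0$ as a normalized standard Gaussian vector, with coordinate $t$ along $u^\star$ and orthogonal part $w$. For $r<1$, the event implies $|t|\le r\|w\|/\sqrt{p-1}$. The normal density is below $1/2$, so this has probability at most $r\,\mathbb E\|w\|/\sqrt{p-1}\le r$.

*The first step.* Apply Markov's inequality given $u_0$. By (8), (9) and $L\ge2$,

$$\mathbb P\Big[s_1^2>\frac1{2L}\Big]\le\mathbb E\min\Big\{1,\frac{\delta^2}{pc_0^2}\Big\}=\int_0^1\mathbb P\Big[c_0<\frac{\delta}{\sqrt{rp}}\Big]\,dr\le\int_0^1\frac{\delta}{\sqrt r}\,dr=2\delta.$$

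*The second step.* If $s_1^2\le1/(2L)$, then $c_1^{2L-2}\ge1-(L-1)s_1^2\ge1/2$. Apply (9) and Markov's inequality given $u_1$. With total probability at least $1-3\delta$,

$$s(\hat u_l)^2\le\frac{2\eta}{\delta}=\frac{16\kappa p}{\delta N}. \tag{10}$$

By (8), this bound is at most $\delta/L$. Hence (10) also implies $c(\hat u_l)^l\ge(1-\delta/L)^L\ge3/4$.

*The selection.* The test sample is independent of the candidates. By Lemma 1(b), Lemma 5 and Chebyshev's inequality, each degree, good or not, satisfies

$$|T_l-F_l(\hat u_l)|\le a/8 \tag{11}$$

except with probability $64M^2/(ma^2)\le128\kappa/m\le\delta$.

With probability at least $1-4L\delta$, therefore, (10) holds at every good degree and (11) holds at every degree. Recall that $|F_l(\hat u_l)|=|a_l|c(\hat u_l)^l$. A degree with $|a_l|=a$ then has $|T_l|\ge3a/4-a/8=5a/8$. A degree that is not good has $|T_l|<a/2+a/8=5a/8$. So the selected degree is good, and (10) applies to it. $\blacksquare$

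**Proof of Theorem 6(b)** Here $\nabla h_1=x$, so $\hat u$ is the linear estimator on $S_2$, and $N\Delta=\sum_i(y_ix_i-\mathbb E[yx])$. We symmetrize, as is usual for this estimator (Plan and Vershynin, 2013).

Write $|X|_q=(\mathbb E\|X\|^q)^{1/q}$ and let $r_i$ be independent uniform signs. We use two standard consequences of convexity for $q\ge1$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.4):

- For independent random vectors, $|\sum_i(X_i-\mathbb EX_i)|_q\le2|\sum_ir_iX_i|_q$.
- For fixed vectors $v_i$ and reals $|\lambda_i|\le1$, we have $|\sum_ir_i\lambda_iv_i|_q\le|\sum_ir_iv_i|_q$.

Choose an even $q\in[P,2P]$, so that $q\le N$. A standard Gaussian vector $X\in\mathbb R^d$ has $|X|_q^q=d(d+2)\cdots(d+q-2)\le(d+q)^{q/2}$. The numbers $b_i=\|f\|_\infty+|\xi_i|$ dominate $|y_i|$ and are independent of the covariates. Given the signs and $b=(b_i)$, the sum $\sum_ir_ib_ix_i$ is distributed as $\|b\|x$. Therefore

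$$N|\Delta|_q\le2\Big|\sum_ir_ib_ix_i\Big|_q=2|b|_q|x|_q\le2\sqrt N(\|f\|_\infty+\sqrt2\sigma)\sqrt{3P}\le6M\sqrt{NP}.$$

By Markov's inequality, $\|\Delta\|\le6eM\sqrt{P/N}$ except with probability $e^{-q}\le\delta$. Lemmas 4 and 5 then give $s(\hat u)^2\le72e^2\kappa P/N\le600\kappa P/N$. $\blacksquare$

### B.3. The printed constants

**Proof of Theorem 7** We have $R^4=L^2\mu^2/4$ and $M\le\|f\|_\infty+4\sigma$. Also $\kappa\ge1/2$, by Lemma 5 and $a\le1\le M$. Thus (5) implies

$$n\ge10^6\cdot4^L\kappa Pp^{L-1}/\delta^{2L-2}.$$

It follows that $m\le n/4$, that $N\ge n/4$, and that Theorem 6 applies. Its failure probability is at most $4L\delta$.

If $L\ge2$, the last display gives $\sqrt{\kappa p/n}\le\delta$. Hence

$$1-c(\hat u)\le s(\hat u)^2\le\frac{64\kappa p}{\delta n}\le64\sqrt{\frac{\kappa P}{n}}.$$

If $L=1$, the same bound follows from $1-c(\hat u)\le s(\hat u)\le\sqrt{2400\kappa P/n}$. The error term in (6) is at least $800\cdot4^LL\sqrt{\kappa P/n}$, so (6) holds. $\blacksquare$

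## Appendix C. Proofs for Section 4

**Proof of Theorem 9** Expand $g=\sum_\alpha a_\alpha H_\alpha$ in the product Hermite basis, and put $A_l^2=\sum_{|\alpha|=l}a_\alpha^2$. The calculation in Lemma 1(a), with $\theta=U^Tu$ and (2) applied in each coordinate, gives

$$F_l(u)=Q_l(U^Tu),\qquad Q_l(\theta)=\sum_{|\alpha|=l}a_\alpha\sqrt{l!/\alpha!}\;\theta^\alpha.$$

In particular, every population gradient lies in $\mathcal U^\star$.

*A large value.* The $k$-variable form of (3) gives

$$\sum_l lA_l^2=\mathbb E\|\nabla g\|^2\ge k\mu,\qquad \sum_l l(l-1)A_l^2=\mathbb E\|\nabla^2g\|_F^2\le k^2R^2\le Jk\mu/2.$$

The proof of Lemma 5, with $(J,A_l,k\mu)$ in place of $(L,a_l,\mu)$, yields a degree $1\le l\le J$ with $A_l^2\ge\mu/(2J^2)$. Fix this degree.

For $|\alpha|=l$, the coefficient of $H_\alpha$ in $Q_l$ is $\sqrt{l!}\,a_\alpha$. Hence $\mathbb E Q_l(z)^2\ge l!A_l^2$. On the other hand, $\mathbb E\|z\|^{2l}=k(k+2)\cdots(k+2l-2)\le(2k)^l\,l!$. By homogeneity, some unit vector $v\in\mathcal U^\star$ has $F_l(v)^2\ge A_l^2/(2k)^l$.

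*A large gradient.* Write $u_0=\gamma/\|\gamma\|$, where $\gamma=tv+w$ is standard Gaussian and $w\perp v$. Given $w$, the polynomial $t\mapsto F_l(tv+w)$ has leading coefficient $F_l(v)$. Its derivative factors as

$$\langle\nabla F_l(\gamma),v\rangle=lF_l(v)\prod_{j=1}^{l-1}(t-\zeta_j),$$

with complex roots depending only on $w$. Each factor $t-\zeta_j$ has modulus below $\delta$ with probability at most $\delta$. Moreover,

$$\mathbb P[\|\gamma\|^2>2p]\le e^{-p/2}\,\mathbb Ee^{\|\gamma\|^2/4}=(2/e)^{p/2}\le e^{-p/8}.$$

By homogeneity, except with probability $(J-1)\delta+e^{-p/8}$,

$$\|\nabla F_l(u_0)\|^2\ge\omega^2:=\frac{\mu}{2J^2(2k)^J}\left(\frac{\delta^2}{2p}\right)^{J-1}.$$

*The noise.* Lemma 1(b) and (7) give

$$\mathbb E\sum_{j=1}^J\|\nabla\hat F_j(u_0)-\nabla F_j(u_0)\|^2\le\frac{J^3M^2p}{n}\le\frac{\delta\epsilon^2\omega^2}{4}.$$

Except with probability $\delta$, all $J$ errors therefore have norm at most $\epsilon\omega/2$. The longest empirical gradient then has norm at least $\omega/2$. Its component orthogonal to $\mathcal U^\star$ has norm at most $\epsilon\omega/2$. Dividing proves the claim. $\blacksquare$

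**Deduction of Theorem 17 of DH** That theorem takes an integer bound $K\ge k$ and uses the degrees up to $J=D-1$, where $D=K(L+1)$ is treated as an integer. It asserts the conclusion of Theorem 9, with failure probability $2D\delta+4D/n+2e^{-p/32}$, provided that

$$\frac{n}{\ln^Dn}\ge\frac{C(\|f\|_\infty+\sigma)^2(R^2+\mu)}{\epsilon^2\mu^2}\left(\frac{pK^4(R^2/\mu+1)^4K_{CW}^2\ln(1/\delta)}{\delta^2}\right)^D.$$

Here $C$ and $K_{CW}>1$ are absolute constants.

We have $J\ge kL$ and $D\ge K+1\ge2$. The assertion is vacuous unless $\delta<1/4$, in which case $\ln(1/\delta)>1$. Also $K^4(R^2/\mu+1)^4=((D+K)/2)^4\ge(K+1/2)^4\ge5K$. The condition thus implies

$$n\ge\frac{CM^2}{\mu\epsilon^2}\left(\frac{5kp}{\delta^2}\right)^J.$$

With $C=4\sup_{j\ge1}j^5(4/5)^j<\infty$, this gives (7). The failure probability in Theorem 9 is smaller than the one allowed. $\blacksquare$
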